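\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\jj}{\mathbf j}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{moreau}{Moreau's theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Detection by two moving sensing disks: A short proof of the value
by reflection and sweeping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two pursuers of unit speed, with sensing disks of equal radius, watch an
evader of speed \(\mu>1\) in the plane. All three have simple motion, and
the payoff is the time at which detection is lost. Rubio and Ruiz proved
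that the value of this game is a geometric escape time, at every initial
state and whichever side uses a nonanticipative strategy. We give a short
proof that needs no partition of the state space and no viability theorem
for games. Reflection leaves one pursuer watching an evader in a
half-plane. The safe positions of that pursuer form a moving convex set,
and an inequality between two angles shows that a point dragged by this
set has speed at most one. This yields an optimal pursuer strategy. The
reverse ordering follows by delaying the same strategy, after one straight
opening move at the exceptional states. The only result we import is
Moreau's existence and uniqueness theorem for the sweeping process.
\end{abstract}

\noindent\emph{Keywords:} Pursuit--evasion games, differential games,
sensing, nonanticipative strategies, sweeping process

\section{Introduction}
\label{sec:intro}
Two mobile sensors can often watch a fast intruder for longer than either
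could alone, because the intruder has to get away from both. It is easy to
say when a straight run defeats every motion of the sensors. It is harder
to show that turns and feints never do better.

This paper concerns the planar game in which two pursuers have unit speed
and sensing radius \(R\), and the evader has speed \(\mu>1\). The evader
wants to be out of range of both pursuers as soon as possible, and the
pursuers want to postpone that moment.

\paragraph{Main result}
Draw disks of radius \(R+T\) about the initial positions of the pursuers,
and let \(D(T)\) be the distance from the initial position of the evader
to the exterior of their union. The \emph{escape time} is
\begin{equation}\label{eq:U}
 U=\inf\{T\ge0:\ D(T)<\mu T\}.
\end{equation}
We give a new proof of the main theorem of Rubio and
Ruiz~\cite[Theorems~2 and~3]{rr}.
\begin{quote}
\emph{For all \(R>0\), \(\mu>1\), and initial positions, the game has
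value \(U\), whichever side is given the nonanticipative strategy. When
the pursuers have it, they can guarantee \(U\) exactly
(Theorems~\ref{thm:value} and~\ref{thm:reverse}).}
\end{quote}

\paragraph{Related work}
Simple motion and the geometric approach to pursuit are due to
Isaacs~\cite{isaacs}. Lewin and Breakwell~\cite{lewin} studied
surveillance with one detection circle, and Braun et al.~\cite{braun}
obtained partial results for two pursuers and an evader with bounded
turning rate.

The closest work is~\cite{rr}, which contains the only earlier proof of
the theorem that we know. That proof computes \(D\) in closed form and
classifies the zeros of \(D(T)-\mu T\), including folds and cusps. It
checks a tangency condition in five cases and then applies two theorems on
discriminating domains (see~\cite{cardaliaguet}). Two further
constructions handle the exceptional states under the reverse ordering.
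We keep several ideas of~\cite{rr}: the straight run for the upper bound,
mirror-symmetric pursuers with a time budget, the horizontal use of spare
speed, and, for the reverse ordering, a reduced sensing radius and an
opening move toward the point of contact. None of the results
of~\cite{rr} is assumed.

Our angle inequality also has precedents. At a smooth fold it follows from
an identity in~\cite[Section~7.6]{rr}, which is our
\eqref{eq:identity}. For capture by a \emph{faster} pursuer, Huang, Liang,
Xu, and Deng~\cite[Lemma~8]{huang1}, \cite[Proposition~3.1]{huang2} proved
the same inequality on the boundary of the dominance region and used it to
construct strategies. Passing from such pairwise inequalities to
nonnegative combinations is the usual step in proofs of Kirszbraun's
theorem~\cite{kirszbraun}. The function \(\rho\) below is a programmed
maximin in the spirit of Krasovskii and Subbotin~\cite{krasovskii}, and
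the sweeping process is due to Moreau~\cite{moreau}. Using a delay to play
two strategies against each other is standard~\cite{cq}. Trading a
pursuer's straight travel against its radius, as our opening does, appears
in~\cite[Lemma~6]{rr} and, for capture, in Ivanov and
Koshkin~\cite[Lemma~4.1]{ivanov}.

\paragraph{Contributions}
\begin{enumerate}
\item \emph{A convex formulation.} We index the constraints on the
pursuers by points of a half-plane instead of by horizons. Each constraint
then confines one pursuer to a disk, and no formula for \(D\) is needed.
\item \emph{One estimate for all states.} The sweeping process supplies a
causal motion inside the intersection of these disks. One chain of
inequalities, \eqref{eq:speed}, bounds its speed, also at ties, folds,
and cusps.
\item \emph{One strategy for both orderings.} A delayed copy of the same
strategy settles the reverse ordering, with a single opening lemma for all
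exceptional states.
\end{enumerate}
Table~\ref{tab:compare} sets the two proofs side by side. The closed-form
characteristics and feedback laws of~\cite{rr} are separate results, which
we do not reprove.

\begin{table}[htbp]\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.2\linewidth}>{\raggedright\arraybackslash}p{.4\linewidth}>{\raggedright\arraybackslash}p{.32\linewidth}@{}}
\toprule
Step & In \cite{rr} & Here\\
\midrule
Geometry & Closed form of \(D\), folds and cusps, five tangency cases
 & Angle inequality (Lemma~\ref{lem:angle})\\
Pursuer strategy & Discriminating-domain theorem
 & Sweeping (Lemma~\ref{lem:sweep})\\
Reverse ordering & Approximate strategy theorem, rapid switching
 & Delay (Lemma~\ref{lem:delay})\\
Exceptional states & Two openings, formula for the later root
 & One opening (Lemma~\ref{lem:opening})\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of the lower bounds.}
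\label{tab:compare}
\end{table}

\paragraph{How the proofs fit together}
Proposition~\ref{prop:bounds} gives the upper bounds and shows that the
radius \(\rho\) required for the budget \(U\) is at most \(R\).
\begin{itemize}
\item If \(\rho\le R\), pursuers who react at once keep detection for the
whole budget (Proposition~\ref{prop:guard}).
\item If \(\rho<R\), they can afford to react late
(Lemma~\ref{lem:delay}).
\item If \(\rho=R\) for a budget below \(U\), a straight move makes the
inequality strict (Lemma~\ref{lem:opening}).
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:formulation} defines the game and the reflection.
Section~\ref{sec:radius} contains the geometry, and
Section~\ref{sec:value} proves the two theorems.
Section~\ref{sec:complements}, which the theorems do not depend on, treats
the evaluation of \(U\), exact evader policies, and the exceptional
states. Section~\ref{sec:conclusion} lists open problems.

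\section{Problem formulation}
\label{sec:formulation}

\subsection{Dynamics and payoff}
The pursuers \(P_1,P_2\) and the evader \(E\) move in \(\R^2\) according to
\[
 \dot P_i=u_i,\qquad \dot E=\mu e,\qquad \norm{u_i}=\norm e=1,
\]
with measurable controls. The speeds are fixed, so nobody may slow down.
The evader minimizes, and the pursuers maximize,
\[
 J(e,u)=\inf\{t\ge0:\ \norm{E(t)-P_i(t)}>R\ \text{for }i=1,2\}.
\]
After an isometry and a relabeling, the initial positions are
\[
 P_1^0=(-a,0),\qquad P_2^0=(a,0),\qquad E^0=(x,y),\qquad a\ge0,\quad x\ge0.
\]
Subscripts \(x\) and \(y\) denote coordinates, and \(\jj=(0,1)\). In
\eqref{eq:U}, \(D(T)\) is the distance from \(E^0\) to
\(C_T=\{Q:\norm{Q-P_i^0}\ge R+T\text{ for }i=1,2\}\). If the evader starts
undetected, \eqref{eq:U} gives \(U=0\).

\subsection{Strategies and value}
A strategy maps the controls of the opponent to one's own. It is
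\emph{nonanticipative} if, for every \(t\), its output on \([0,t]\) is
determined by its input on \([0,t]\), up to null sets. With \(\mathcal B\)
and \(\mathcal A\) ranging over the nonanticipative strategies of the
pursuers and of the evader, the two values are
\[
 V_P=\sup_{\mathcal B}\inf_e J(e,\mathcal B[e]),\qquad
 V_E=\inf_{\mathcal A}\sup_u J(\mathcal A[u],u).
\]

\subsection{Reflection and the escape time}
Let \(K=\{Q:Q_x\ge0\}\), and call its boundary the \emph{wall}. The
\emph{reflected evader} \(X=(|E_x|,E_y)\) starts at \(X^0=E^0\), stays in
\(K\), and has speed \(\mu\) almost everywhere. In all our strategies
\(P_2\) follows a path \(P\) from \(P^0=P_2^0\), and \(P_1\) follows its
mirror image in the wall. Then \(\norm{X-P}\) is the distance from \(E\)
to one of the pursuers, so it is enough to keep \(\norm{X-P}\le R\).

For \(P\in\R^2\), \(X\in K\), and a time budget \(s\ge0\), put
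\begin{equation}\label{eq:rho}
 \begin{gathered}
 \sigma(Q)=\frac{\norm{Q-X}}\mu,\qquad f(Q)=\norm{Q-P}-\sigma(Q),\\
 S(X,s)=\{Q\in K:\sigma(Q)\le s\},\qquad
 \rho(P,X,s)=\max_{Q\in S(X,s)}f(Q).
 \end{gathered}
\end{equation}
An evader that runs straight to \(Q\) arrives at time \(\sigma(Q)\), when
the pursuer is still at least \(f(Q)\) away. We therefore call \(\rho\)
the \emph{required radius}.

\begin{proposition}[Straight runs]\label{prop:bounds}
With \(\sigma\) and \(f\) taken at \((P^0,X^0)\),
\begin{equation}\label{eq:Uinf}
 U=\inf\{\sigma(Q):\ Q\in K,\ f(Q)>R\}<\infty.
\end{equation}
If \(U>0\), then \(\rho(P^0,X^0,U)\le R\). For each \(\varepsilon>0\), some
constant heading \(e\) has \(J(e,u)\le U+\varepsilon\) for all \(u\). In
particular \(V_P\le U\) and \(V_E\le U\).
\end{proposition}
\begin{proof}
The set \(C_T\) is symmetric in the wall, and reflecting a point into
\(K\) does not increase its distance to \(E^0\). Points of \(K\) are at
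least as close to \(P_2^0\) as to \(P_1^0\). Hence \(D(T)<\mu T\) exactly
when some \(Q\in K\) satisfies \(\sigma(Q)<T\le\norm{Q-P^0}-R\). Taking the
infimum over \(T\) gives \eqref{eq:Uinf}, which is finite because
\(f\to\infty\) at infinity.

So \(f\le R\) at the points of \(K\) with \(\sigma<U\), and these are dense
in \(S(X^0,U)\) if \(U>0\). Finally, choose \(Q\in K\) with \(f(Q)>R\) and
\(\sigma(Q)\le U+\varepsilon\). When a straight run reaches \(Q\), both
pursuers are at distance at least \(f(Q)\).
\end{proof}

\section{The required radius}
\label{sec:radius}

\subsection{Elementary properties}
The triangle inequality gives
\begin{equation}\label{eq:triangle}
 f(Q)\le\norm{X-P}+(\mu-1)\sigma(Q).
\end{equation}
Write \(\bar\rho=\norm{X-P}+(\mu-1)s\). This is the radius that would be
required without the wall.

\begin{lemma}[Bounds and maximizers]\label{lem:basic}
\leavevmode
\begin{enumerate}
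\item[\textup{(i)}] The function \(\rho\) is convex in \(P\) and Lipschitz
in \((P,X,s)\), and \(\norm{X-P}\le\rho\le\bar\rho\).
\item[\textup{(ii)}] \(\rho\ge|X_y-P_y|+(\mu-1)s\), strictly if
\(X_x\ne P_x\).
\item[\textup{(iii)}] Let \(s>0\). If a maximizer in \eqref{eq:rho} lies
off the wall, then \(\rho=\bar\rho\). If a maximizer has \(\sigma<s\), then
all maximizers lie on the wall.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Each \(f(Q)\) is convex in \(P\). The projection \(\pi\) onto \(K\) is
\(1\)-Lipschitz and fixes \(K\), so
\(S(X,s)=\{\pi(X+\mu sv):\norm v\le1\}\). Thus \(\rho\) is a maximum over
\(v\) of uniformly Lipschitz functions. The bounds come from \(Q=X\) and
from \eqref{eq:triangle}.

(ii) Evaluate \(f\) at the two points \(X\pm\mu s\jj\) of \(S(X,s)\).

(iii) A maximizer \(Q\) off the wall is a local maximum of \(f\) on the
whole disk \(\{\sigma\le s\}\). Moving directly away from \(P\) raises
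\(f\) at rate at least \(1-1/\mu\), so \(Q\) lies on the bounding circle.
There \(\sigma\) is constant, and a local maximum of the distance to \(P\)
on a circle is global. Hence \(\norm{Q-P}=\norm{X-P}+\mu s\) and
\(\rho=\bar\rho\). A maximizer with \(\sigma<s\) gives \(\rho<\bar\rho\) by
\eqref{eq:triangle}, which proves the last claim.
\end{proof}

\subsection{Contacts and the angle inequality}
Suppose that \(s>0\) and \(\rho(P,X,s)=R\). A maximizer \(Q\) is then called
a \emph{contact}. With \(\sigma=\sigma(Q)\), write
\begin{equation}\label{eq:contact}
 Q=P+(R+\sigma)n=X+\mu\sigma w.
\end{equation}
Here \(n\) is the unit heading from the pursuer to \(Q\), and, if
\(\sigma>0\), \(w\) is the unit heading from the evader to \(Q\).

A contact is \emph{early} if \(\sigma<s\). By Lemma~\ref{lem:basic}(iii) it
lies on the wall, and it is a local maximum of \(f\) along the wall. For
\(\sigma>0\), differentiation gives the law of refraction
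\begin{equation}\label{eq:snell}
 w_y=\mu n_y.
\end{equation}
For \(\sigma=0\), the derivatives of \(f\) in the directions \(\pm\jj\) are
\(\pm n_y-1/\mu\le0\), and we \emph{define} \(w=\mu n_y\jj\). Thus every
contact has \(\norm w\le1\) and \(\sigma\norm w^2=\sigma\), and every early
contact satisfies \eqref{eq:snell}.

The next lemma says that two contacts subtend no larger an angle at the
pursuer than at the evader.

\begin{lemma}[Angle inequality]\label{lem:angle}
Any two contacts \(Q,Q'\), equal or not, satisfy \(n\cdot n'\ge w\cdot w'\).
Consequently, for finitely many contacts and weights \(\lambda_i\ge0\),
\begin{equation}\label{eq:gram}
 \Big\lVert\sum_i\lambda_iw_i\Big\rVert\le
 \Big\lVert\sum_i\lambda_in_i\Big\rVert.
\end{equation}
\end{lemma}
\begin{proof}
If neither contact is early, all four headings are unit vectors and
\[
 (R+s)\norm{n-n'}=\norm{Q-Q'}=\mu s\norm{w-w'}.
\]
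Lemma~\ref{lem:basic}(ii) gives \(\mu s\le R+s\), so
\(\norm{n-n'}\le\norm{w-w'}\), as required.

If \(Q\), say, is early, both contacts lie on the wall, and
\eqref{eq:snell} gives \(n\cdot(Q'-Q)=w\cdot(Q'-Q)/\mu\). Substituting
\eqref{eq:contact} on each side, we obtain
\begin{equation}\label{eq:identity}
 (R+\sigma')\,n\cdot n'=R+\sigma'\,w\cdot w'.
\end{equation}
The right side is at least \((R+\sigma')\,w\cdot w'\), because
\(w\cdot w'\le1\). Squaring and expanding gives \eqref{eq:gram}.
\end{proof}

\paragraph{Running example}
Take \(R=1\), \(\mu=2\), \(P=(1.1,0)\), \(X=(0.2,0)\), and \(s=U=17/30\).
This is the state of~\cite[Section~7.4]{rr} at which the value jumps.
There are three contacts. The origin is early, with \(\sigma=0.1\) and
\(n=w=(-1,0)\). The other two are \((0,\pm\sqrt{1120}/30)\), with
\(n'=(-33,\pm\sqrt{1120})/47\) and \(w'=(-6,\pm\sqrt{1120})/34\). Here
\(n\cdot n'=33/47\) and \(w\cdot w'=3/17\), and both sides of
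\eqref{eq:identity} equal \(1.1\).

\section{The value for every initial state}
\label{sec:value}
To prove \(V_P\ge U\), we first keep the required radius at most \(R\) with
a path of speed at most one, and then use up the spare speed.

\begin{theorem}[Pursuers react]\label{thm:value}
For all \(R>0\), \(\mu>1\), and initial positions, \(V_P=U\). Moreover,
some nonanticipative strategy \(\mathcal B\) has
\(J(e,\mathcal B[e])\ge U\) for every evader control \(e\).
\end{theorem}

In the next two subsections \(R>0\), \(T>0\), \(P^0\in\R^2\), and
\(X^0\in K\) are arbitrary. A path built from the reflected evader is
\emph{causal} if its restriction to each \([0,t]\) depends only on the
restriction of \(X\) to \([0,t]\).

\subsection{Sweeping the pursuer}
We use the following classical result~\cite{moreau}; see
also~\cite{kunze}.

\begin{moreau}
Let \(W(t)\subset\R^2\), \(0\le t\le T\), be nonempty closed convex sets
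that are Lipschitz in \(t\) for the Hausdorff distance, and let
\(P^0\in W(0)\). There is exactly one Lipschitz path \(P\) such that
\(P(0)=P^0\), \(P(t)\in W(t)\) for all \(t\), and, for almost every \(t\),
\begin{equation}\label{eq:sweep}
 \dot P(t)\cdot(Z-P(t))\ge0\qquad\text{for all }Z\in W(t).
\end{equation}
\end{moreau}

The swept point rests while it is interior to \(W(t)\), and the boundary
pushes it along an inward normal. Given the path \(X\), we take the set of
safe positions,
\begin{equation}\label{eq:W}
 W(t)=\{Z\in\R^2:\ \rho(Z,X(t),T-t)\le R\}.
\end{equation}

\begin{lemma}[Speed of the swept point]\label{lem:sweep}
Suppose that \(\rho(P^0,X^0,T)\le R\) and \(b:=R-(\mu-1)T>0\). Then
Moreau's theorem applies to \eqref{eq:W}. The resulting path \(P\) is
causal, and \(\lVert\dot P\rVert\le1\) almost everywhere.
\end{lemma}
\begin{proof}
\emph{Existence.} By Lemma~\ref{lem:basic}(i), \(W(t)\) is closed and
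convex and lies within distance \(R\) of \(X(t)\). It contains \(X(t)\),
where the required radius is at most \(R-b\). The same lemma gives a
constant \(L\) such that \(Z\in W(t)\) implies
\(\rho(Z,X(t'),T-t')\le R+\epsilon\), with \(\epsilon=L|t-t'|\). By
convexity, moving \(Z\) the fraction \(\epsilon/(b+\epsilon)\) of the way
to \(X(t')\) brings it into \(W(t')\). The displacement is at most
\((R+\mu T)\epsilon/b\), so \(W\) is Lipschitz. Uniqueness on each interval
\([0,t]\) gives causality.

Fix \(t\in(0,T)\) at which \(P\) and \(X\) are differentiable and
\eqref{eq:sweep} holds. If the required radius at time \(t\) is below
\(R\), then \(P\) is interior to \(W(t)\) and \(\dot P=0\). Otherwise let
\(N\) be the compact set of the headings \(n\) of the contacts of
\((P(t),X(t),T-t)\).

\emph{The velocity is a nonnegative combination of headings in \(N\).}
By \eqref{eq:contact},
\[
 n\cdot(X-P)\ge R-(\mu-1)\sigma\ge b\qquad(n\in N).
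\]
So the convex hull of \(N\) omits the origin, and the convex cone
generated by \(N\) is closed. If \(\dot P\) were outside this cone, some
\(\xi\) would satisfy \(\xi\cdot\dot P<0\le\xi\cdot n\) for all \(n\in N\).
After adding a small multiple of \(X-P\), we may assume \(\xi\cdot n>0\) on
\(N\). A short step of \(P\) along \(\xi\) then lowers \(f\) on a
neighborhood of the contacts. On the rest of \(S(X,T-t)\), \(f\) stays
below \(R\) by compactness. The step therefore ends in \(W(t)\), contrary
to \eqref{eq:sweep}. Hence \(\dot P=\sum_i\lambda_in_i\), a finite sum with
\(\lambda_i\ge0\).

\emph{Every contact \(Q\) satisfies \(n\cdot\dot P\le w\cdot\dot X/\mu\).}
For \(t'\le t\) we have \(Q\in S(X(t'),T-t')\), and so
\[
 \norm{Q-P(t')}-\norm{Q-X(t')}/\mu\le R,
\]
with equality at \(t'=t\). If \(Q\ne X(t)\), the left side has derivative
\(-n\cdot\dot P+w\cdot\dot X/\mu\) at \(t\), which must be nonnegative. If
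\(Q=X(t)\), then at time \(t\) the range \(\norm{X-P}\) attains its maximum
\(R\), and \(X_x\) attains its minimum \(0\). Both derivatives vanish, so
\(n\cdot\dot P=n\cdot\dot X=n_y\dot X_y=w\cdot\dot X/\mu\).

\emph{Conclusion.} By the last two steps, \(\lVert\dot X\rVert\le\mu\), and
\eqref{eq:gram},
\begin{equation}\label{eq:speed}
 \lVert\dot P\rVert^2=\sum_i\lambda_i\,n_i\cdot\dot P
 \le\Big\lVert\sum_i\lambda_iw_i\Big\rVert
 \le\Big\lVert\sum_i\lambda_in_i\Big\rVert=\lVert\dot P\rVert.
\end{equation}
Thus \(\lVert\dot P\rVert\le1\).
\end{proof}

\subsection{Using the spare speed}
The next argument adapts the inward saturation of~\cite[Lemma~5]{rr}.

\begin{proposition}[The required radius suffices]\label{prop:guard}
If \(\rho(P^0,X^0,T)\le R\), there is a causal unit-speed path
\(\widehat P\) from \(P^0\) with \(\lVert X-\widehat P\rVert\le R\) on
\([0,T]\), for every evader control.
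\end{proposition}
\begin{proof}
If \(X^0_x=P^0_x\), go directly to the second phase, with \(t_h=0\) and
\(P(0)=\widehat P(0)=P^0\).

\emph{First phase.} Otherwise \((\mu-1)T<R\) by Lemma~\ref{lem:basic}(ii),
and Lemma~\ref{lem:sweep} provides \(P\). Give \(\widehat P\) the unit
velocity
\[
 \Big(\operatorname{sgn}(X^0_x-P^0_x)\sqrt{1-\dot P_y^2},\ \dot P_y\Big)
\]
until the first time \(t_h\) at which \(\widehat P_x=X_x\), or until \(T\)
if there is no such time. During this phase \(\widehat P_y=P_y\), and
\(\widehat P_x\) lies between \(P_x\) and \(X_x\). Hence
\(\lVert X-\widehat P\rVert\le\norm{X-P}\le R\).

\emph{Second phase.} At time \(t_h\), Lemma~\ref{lem:basic}(ii) applied to
\(P(t_h)\in W(t_h)\) gives
\[
 \lVert X-\widehat P\rVert=|X_y-P_y|\le R-(\mu-1)(T-t_h).
\]
From then on give \(\widehat P\) the unit velocity \(\dot X/\mu\). The
range grows at rate at most \(\mu-1\), so it is at most \(R\) until time
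\(T\). Both phases and the switching time are causal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Proposition~\ref{prop:bounds} gives \(V_P\le U\), so we may assume \(U>0\).
Then \(\rho(P^0,X^0,U)\le R\). Apply Proposition~\ref{prop:guard} with
\(T=U\), and let the pursuers follow \(\widehat P\) and its mirror image,
with any fixed headings after time \(U\). This strategy is nonanticipative
and keeps the evader detected on \([0,U]\).
\end{proof}

\subsection{The reverse ordering}

\begin{theorem}[Evader reacts]\label{thm:reverse}
For all \(R>0\), \(\mu>1\), and initial positions, \(V_E=U\). In
particular, if \(\mathcal A\) is a nonanticipative evader strategy and
\(T<U\), then \(J(\mathcal A[u],u)\ge T\) for some pursuer control \(u\).
\end{theorem}

\paragraph{Outline of the proof}
Two nonanticipative strategies need not determine a play, but they do if
one of them is delayed. A delay of \(\delta\) costs at most \(\delta\) in
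sensing radius, so it is harmless when \(\rho<R\). When \(\rho=R\) for a
budget below \(U\), an opening move creates the missing margin.

\begin{lemma}[Delay]\label{lem:delay}
Let the pursuers start at any point \(P^0\) and its mirror image, and let
the reflected evader start at \(X^0\). If \(T>0\) and
\(\rho(P^0,X^0,T)<R\), then against every nonanticipative \(\mathcal A\)
some pursuer control keeps the evader detected on \([0,T]\).
\end{lemma}
\begin{proof}
Choose \(\delta\in(0,R)\) with \(\rho(P^0,X^0,T)\le R-\delta\), and let
\(\widehat P\) be the path of Proposition~\ref{prop:guard} for the radius
\(R-\delta\). During \([0,\delta]\) the pursuer goes out from \(P^0\) and
back along a fixed segment, and at each time \(t\ge\delta\) it is at
\(\widehat P(t-\delta)\). It is always within \(\delta\) of
\(\widehat P(t)\): for \(t\le\delta\) the distance is at most
\((\delta-t)+t\), and afterwards this is clear. So it stays within \(R\)
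of \(X(t)\).

This rule prescribes \(u\) on \([0,\delta]\). Once \(u\) is known on
\([0,i\delta]\), so are \(\mathcal A[u]\), \(X\), and \(\widehat P\), and
the rule prescribes \(u\) on \([i\delta,(i+1)\delta]\). Induction on \(i\)
gives a control that obeys the rule against \(\mathcal A[u]\).
\end{proof}

\subsection{Opening at an early contact}
The pursuer heads for the early contact. It keeps this heading until
shortly after the reflected evader has either reached that point or left
the straight path to it.

\begin{lemma}[Opening]\label{lem:opening}
Let \(0<T<U\), and suppose that \((P^0,X^0,T)\) has an early contact
\(Q_0\), with \(\sigma(Q_0)=\tau<T\) and headings \(n,w\). There is
\(\gamma\in(0,T-\tau)\) with the following property. For any evader
control, let \(t_0\in[0,\tau]\) be the largest time such that
\(X(t)=X^0+\mu tw\) on \([0,t_0]\), and put \(t_1=t_0+\gamma\). Then
\[
 \rho(t):=\rho(P^0+tn,\,X(t),\,T-t)
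\]
satisfies \(\rho(t)\le R\) on \([0,t_1]\), and \(\rho(t_1)<R\).
\end{lemma}
\begin{proof}
\emph{(a) An inequality along the wall.} Write the points of the wall as
\(Q_0+\eta\jj\), and let \(I_s\) be the compact interval of those \(\eta\)
for which this point lies in \(S(X^0,s)\). Then \(0\in I_T\), and \(I_T\)
lies in the interior of \(I_U\). Put \(k=n_y\), \(c=\mu^{-2}-k^2\), and
\(\kappa^2=1-\mu^{-2}\). By \eqref{eq:snell}, \(w_y=\mu k\) and \(c\ge0\).
For \(0\le\theta\le\tau\) put
\[
 \ell_\theta=\theta+k\eta,\qquad
 \sigma_\theta=\frac{\norm{\mu\theta w+\eta\jj}}\mu
 =\sqrt{\ell_\theta^2+c\eta^2}.
\]
Since \(\norm{(r+\theta)n+\eta\jj}^2=(r+\ell_\theta)^2+(1-k^2)\eta^2\), we
have, for every \(r\),
\begin{equation}\label{eq:slack}
 (r+\sigma_\theta)^2-\norm{(r+\theta)n+\eta\jj}^2
 =2r(\sigma_\theta-\ell_\theta)-\kappa^2\eta^2.
\end{equation}

For \(r=R\) and \(\theta=\tau\), the left side is nonnegative on \(I_U\),
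because \(\rho(P^0,X^0,U)\le R\). This forces \(c>0\). Indeed, if \(c=0\),
a small \(\eta\) with \(k\eta>0\) has \(\sigma_\tau=\ell_\tau\) and makes
the right side negative. So \(\sigma_\tau>\ell_\tau\) for \(\eta\ne0\), and
at \(\theta=\tau\) the right side of \eqref{eq:slack} factors as
\begin{equation}\label{eq:g}
 (\sigma_\tau-\ell_\tau)\big(2r-g(\eta)\big),\qquad
 g(\eta)=\frac{\kappa^2}c(\sigma_\tau+\ell_\tau)\ge0.
\end{equation}
Hence \(g\le2R\) on \(I_U\), at \(\eta=0\) by continuity. The function
\(g\) is convex. It is not constant on \(I_U\), since
\(\sigma_\tau+\ell_\tau\equiv C\) would make \(c\eta^2=C(C-2\ell_\tau)\)
affine in \(\eta\). Therefore \(g<2R\) in the interior of \(I_U\), and we
can choose \(\gamma>0\) with
\begin{equation}\label{eq:gamma}
 \max_{I_T}g<2(R-\gamma),\qquad 2\mu\gamma<(\mu-1)(T-\tau).
\end{equation}
As \(\sigma_\theta-\ell_\theta\) is nonincreasing in \(\theta\),
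\eqref{eq:slack}--\eqref{eq:gamma} give
\begin{equation}\label{eq:wall}
 \norm{(r+\theta)n+\eta\jj}\le r+\sigma_\theta
 \qquad(r\ge R-\gamma,\ \ 0\le\theta\le\tau,\ \ \eta\in I_T),
\end{equation}
with equality only if \(\eta=0\).

\emph{(b) Points on the wall during the opening.} Let \(0\le t\le t_1\),
\(P(t)=P^0+tn\), and \(t'=\min\{t,t_0\}\). Take \(\theta=\tau-t'\) and
\(r=R-(t-t')\). A point \(Q=Q_0+\eta\jj\) of \(S(X(t),T-t)\) has
\(\eta\in I_T\), and
\[
 Q-P(t)=(r+\theta)n+\eta\jj,\qquad Q-X(t')=\mu\theta w+\eta\jj.
\]
By \eqref{eq:wall} and the speed of the evader,
\[
 \norm{Q-P(t)}\le R-(t-t')+\frac{\norm{Q-X(t')}}\mu
 \le R+\frac{\norm{Q-X(t)}}\mu.
\]
Equality throughout requires \(Q=Q_0\) and
\(\norm{Q_0-X(t)}=\mu(\tau-t)\). In that case \(X\) has run straight toward
\(Q_0\) on all of \([0,t]\), so \(t\le t_0\). Thus at time \(t\) we have
\(f\le R\) at the wall points of \(S(X(t),T-t)\), and the inequality is
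strict when \(t=t_1\).

\emph{(c) The maximizers stay on the wall.} Let
\(\bar\rho(t)=\norm{X(t)-P(t)}+(\mu-1)(T-t)\). For \(t\le t_0\) we have
\(X(t)-P(t)=(R+\theta)n-\mu\theta w\) with \(\theta=\tau-t\), and so
\(\bar\rho(t)\ge R+(\mu-1)(T-\tau)\). Since \(\bar\rho\) is
\(2\mu\)-Lipschitz, \eqref{eq:gamma} gives \(\bar\rho>R\) on \([0,t_1]\).

By (b) and Lemma~\ref{lem:basic}(iii), the disjoint closed sets
\(\{t:\rho(t)\le R\}\) and \(\{t:\rho(t)=\bar\rho(t)\}\) cover
\([0,t_1]\). The first contains \(0\), so the second is empty. Hence every
maximizer lies on the wall at every time of the opening, and (b) gives
\(\rho(t_1)<R\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Proposition~\ref{prop:bounds} gives \(V_E\le U\). Fix \(\mathcal A\) and
\(0<T<U\), so that \(\rho(P^0,X^0,T)\le R\). If this inequality is strict,
Lemma~\ref{lem:delay} applies.

Otherwise there is a contact \(Q_0\). Increase \(T\) slightly, keeping it
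below \(U\). The required radius is still \(R\), and \(Q_0\) is now early.
Let \(u^0\) consist of the constant heading \(n\) and its mirror image, and
let \(t_1\) be the time that Lemma~\ref{lem:opening} assigns to the control
\(\mathcal A[u^0]\). Every pursuer control that equals \(u^0\) on
\([0,t_1]\) draws the same response there. For all such controls the evader
is detected on \([0,t_1]\), by Lemma~\ref{lem:basic}(i), and the play
reaches the same state, at which \(\rho(t_1)<R\). On their continuations,
\(\mathcal A\) acts as a nonanticipative strategy from that state.
Lemma~\ref{lem:delay} supplies a continuation that keeps detection until
\(T\). Letting \(T\uparrow U\) gives \(V_E\ge U\).
\end{proof}

\paragraph{Running example (continued)}
At the early contact, \(\tau=0.1\), \(k=0\), and
\(g=3(\sigma_\tau+0.1)\). The condition \(g\le2R\) reads
\(\sigma_\tau\le17/30\), in agreement with the value of \(U\). For
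\(T=1/2\), any \(\gamma\in(0,0.1)\) satisfies \eqref{eq:gamma}.

\section{Complements}
\label{sec:complements}
In~\cite{rr} the value theorems come with three further assertions: \(U\)
can be evaluated by a finite algorithm, the evader attains it in certain
regions, and
\[
 U_0=\inf\{T\ge0:D(T)\le\mu T\}
\]
differs from \(U\) only at certain states. We derive these for
completeness. The procedure in (i) takes the place of the algorithm
of~\cite{rr}, and (ii) is the computation of~\cite[Proposition~3]{rr}.

\begin{proposition}[Evaluation, attainment, exceptional states]
\label{prop:complements}
Suppose that \(d=\norm{X^0-P^0}\le R\), and take \(\sigma\) and \(f\) at
\((P^0,X^0)\).
\begin{enumerate}
\item[\textup{(i)}] Let \(T_s=(R-d)/(\mu-1)\) and \(v=(X^0-P^0)/d\), with
\(v=(1,0)\) if \(d=0\). If \(X^0+\mu T_sv\) is interior to \(K\), then
\(U=T_s\). Otherwise \(\mu U\) is the distance from \(X^0\) to the part of
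the wall where \(f>R\), which is found from one quartic equation.
\item[\textup{(ii)}] Let \(Q\in C_U\) with \(\norm{Q-E^0}=\mu U\). Let
\(\xi\) be a unit vector with \(\mu\,\xi\cdot(Q-P_i^0)\ge R+U\) for each
\(i\) such that \(\norm{Q-P_i^0}=R+U\). Running straight to \(Q\) and then
along \(\xi\) gives \(J\le U\) against every pursuer control.
\item[\textup{(iii)}] If \(U_0<U\), there are \(k\) and \(\tau\) with
\(0\le(\mu^2-1)\tau<R(1-\mu^2k^2)\) and
\[
 a=(R+\tau)\sqrt{1-k^2},\qquad x=\mu\tau\sqrt{1-\mu^2k^2},\qquad
 y=k\big(R-(\mu^2-1)\tau\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{eq:Uinf} and \eqref{eq:triangle}, \(U\ge T_s\). Since
\(f(X^0+\mu sv)=d+(\mu-1)s\), the first case follows. In the second case
\(d>0\) and \(v_x\le0\), so \(X^0+\mu sv\) is not interior to \(K\) for any
\(s\ge T_s\). By the proof of Lemma~\ref{lem:basic}(iii), this point is the
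only possible maximizer off the wall. For each \(s>U\), the maximum
\(\rho(P^0,X^0,s)>R\) is therefore attained on the wall, and the infimum in
\eqref{eq:Uinf} may be restricted to the wall. There \(f(Q)=R\) implies
\[
 \big(\norm{Q-P^0}^2-\sigma(Q)^2-R^2\big)^2=4R^2\sigma(Q)^2,
\]
a quartic in \(Q_y\) with leading coefficient \((1-\mu^{-2})^2\). Its real
roots cut the wall into at most five intervals, and \(f-R\) has constant
sign on each.

(ii) For the indices named, and for \(s>0\),
\[
 \norm{Q+\mu s\xi-P_i^0}^2\ge(R+U)^2+2(R+U)s+\mu^2s^2>(R+U+s)^2.
\]
For any other index, the left side exceeds \((R+U+s)^2\) for small \(s\) by
continuity. So the evader is undetected at all times slightly after \(U\).

(iii) As in Proposition~\ref{prop:bounds}, there are \(T<U\) and \(Q\in K\)
with \(\sigma(Q)\le T\le\norm{Q-P^0}-R\). Thus \(f(Q)\ge R\), and \(Q\) is
an early contact for every budget in \((T,U)\). With \(\tau=\sigma(Q)\) and
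\(k=n_y\), the formulas follow from \eqref{eq:contact} and
\eqref{eq:snell}, since \(Q_x=0\). The bound on \(\tau\) is the inequality
\(g(0)<2R\) from the proof of Lemma~\ref{lem:opening}.
\end{proof}

The regions \(\mathcal S_i\), \(\mathcal C_{\rm in}\), and
\(\mathcal C_{\rm turn}\) of~\cite{rr} meet the hypothesis of (ii) by their
definitions, with \(\xi\) the radial heading, the incoming heading, and
\(\pm\jj\), respectively. The states in (iii) are the minimum-fold states
of~\cite{rr} when \(\tau>0\), and its nonusable double-boundary points when
\(\tau=0\).

\begin{remark}[A fixed reaction delay]\label{rem:delay}
Suppose that \(U_0=U\) and \(0<T<U\). Then \(\rho(P^0,X^0,T)<R\), because a
contact \(Q\) would lie in \(C_{\sigma(Q)}\) and give
\(U_0\le\sigma(Q)\le T\). The rule of Lemma~\ref{lem:delay} does not depend
on \(\mathcal A\). At these states, therefore, one pursuer rule with a
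fixed positive delay, depending on the state and on \(T\), keeps detection
until \(T\) against every evader strategy. This answers the first open
problem of~\cite{rr} outside the states of
Proposition~\ref{prop:complements}(iii).
\end{remark}

\section{Conclusions and open problems}
\label{sec:conclusion}
Straight runs determine the value of the two-disk game because, after
reflection, the evader's critical destinations are no farther apart in
angle for the pursuer than for the evader. A pursuer of unit speed can
therefore answer all of them at once. The argument leaves two questions
unsettled.
\begin{enumerate}
\item \emph{A fixed delay at the exceptional states.} After the opening, we
choose the delay from the margin \(R-\rho(t_1)\), which depends on the
play. We have not shown that one delay serves for all plays from a fold
state.
\item \emph{Teams without mirror symmetry.} The reflection requires two
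pursuers with equal speeds and radii, and \eqref{eq:identity} uses the
straightness of the wall. Other teams would need a substitute for both.
\end{enumerate}

\end{document}
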